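# Concave singular control of a one-dimensional SPDE with additive white noise: the optimal control acts on a Cantor set of times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study singular control of a stochastic reaction-diffusion equation on the circle, driven by additive space-time white noise. The control is an adapted nonnegative measure which is subtracted from the state. The drift is smooth, Lipschitz and concave, and the running profit is smooth and uniformly concave. The optimal control is carried by the contact set of a backward SPDE with a barrier. We prove that this set has upper parabolic box dimension at most 3/2. Hence, outside a closed set of times of Lebesgue measure zero, the optimal control acts nowhere in space. We also prove that the set of times at which it does act is, whenever nonempty, a Cantor set with packing dimension between 1/3 and 3/4. We apply the results to optimal harvesting.

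**Keywords:** Singular control of SPDEs, backward SPDEs, space-time white noise, contact set, fractal dimension, optimal harvesting.

**MSC(2020):** Primary 93E20, 60H15. Secondary 60H07, 60G17, 28A80.

## 1 Introduction

Our starting point is a harvesting problem. A fish population lives along the shore of a lake, which we identify with $\mathbb T=\mathbb R/\mathbb Z$. Its density, measured from a reference level, follows

$$dY(t,x)=[\Delta Y(t,x)+b(t,x,Y(t,x))]\,dt+\sigma\,dW(t,x)-\xi(dt,dx),\qquad Y(0^-,x)=y_0(x). \tag{1.1}$$

Here $dW$ is space-time white noise, and the catch $\xi$ is an adapted nonnegative measure on $Q=[0,T)\times\mathbb T$. Given a unit price $h$ and a profit rate $f$ from the standing stock, the manager maximises

$$J(\xi)=E\Big[\int_Q h\,d\xi+\int_Q f(t,x,Y(t,x))\,dt\,dx+\int_{\mathbb T}h(T,x)Y(T,x)\,dx\Big]. \tag{1.2}$$

Øksendal, Sulem and Zhang [ØSZ] established a maximum principle for problems of this kind with finite-dimensional noise. For (1.1)–(1.2) their conditions take the form

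$$dp=-[\Delta p+b_y(Y)p+f_y(Y)]\,dt+q\,dW,\qquad p(T)=h(T),\qquad p\ge h,\qquad (p-h)\,\xi=0. \tag{1.3}$$

So one harvests only on the *contact set* $\mathcal C=\{p=h\}$, where the shadow price equals the market price.

These conditions do not say how large $\mathcal C$ is, or even whether the optimal control is singular. Without noise it may be optimal to harvest everywhere at a constant rate. With noise there is still a continuum of sites, and one might expect that at most times some site is worth harvesting.

We show that this expectation is wrong. Suppose that $\sigma>0$, $h\ge0$, $b$ is Lipschitz and concave in $y$, $f$ is uniformly concave in $y$, and the coefficients are smooth (Assumption (A) below). Then, almost surely:

- The set $\mathcal C$ has upper box dimension at most $3/2$ for the parabolic metric. The set of times at which there is contact anywhere has upper box dimension at most $3/4$.
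- The support in time of the optimal control is either empty or a Cantor set with packing dimension in $[1/3,3/4]$.

The support is nonempty with positive probability. We do not know whether the exponents are sharp.

For one-dimensional diffusions the optimal singular control is typically a local time [K], which grows on a set of dimension $1/2$. For reflection in finite dimensions see [SS] and [DF], and for the harvesting of several populations see [LØ]. In infinite dimensions, optimality conditions are proved in [ØSZ], [AHØ], [FFRR1] and [HLT]. The paper [FFRR2] proves regularity of the value function, and smooth fit when the control acts along one eigenvector. Apart from explicitly solvable examples, we know of no earlier result on the size of the set where the optimal singular control of an SPDE acts.

The closest results on contact sets concern the reflected heat equation of Nualart and Pardoux [NP]; see [Z] and [DMZ]. That equation has a given obstacle, a comparison principle and an explicit invariant measure. In (1.3) the contact set is determined by conditional expectations of the future of the optimal state, and these tools are not available.

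Our method is to rotate part of the noise infinitesimally towards an independent copy. The resulting derivative of $p$ vanishes on $\mathcal C$. Thus the control has to cancel the perturbation at every contact point. Gaussian integration by parts bounds the energy of this response from above. An adapted, almost neutral system of random charges on $\mathcal C$ bounds it from below in terms of the number of contact points.

Several ingredients are borrowed. Gaussian rotation is the device of Maurey and Pisier [P]. Derivatives of obstacle problems and their behaviour on the contact set go back to Mignot [Mi]. Estimating a contact set through a global Gaussian expectation is in the spirit of Molchan [Mo]. The charges are chosen by a linear form of the self-balancing walk of Alweiss, Liu and Sawhney [ALS]; see also [BN, Chapter 10].

Section 2 constructs the optimal control by standard convexity arguments and collects a priori estimates. Section 3 treats rotations of the noise. The upper and lower dimension bounds are proved in Sections 4 and 5. Section 6 returns to the harvesting problem.

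## 2 Singular control of a white noise driven SPDE

Let $W$ be a cylindrical Wiener process on $L^2(\mathbb T)$ with augmented filtration $(\mathcal F_t)$, and let $\Delta=\partial_x^2$. The following holds throughout.

**Assumption (A).** We have $\sigma>0$, $y_0\in C^{1/2}(\mathbb T)$ and $0\le h\in C^\infty(\bar Q)$. The functions $b,f$ are smooth on $\bar Q\times\mathbb R$, and $b_y$, $f_{yy}$ are bounded together with all their partial derivatives. Moreover $b_{yy}\le0$ and $f_{yy}\le-\kappa$ for some $\kappa>0$.

We write $z=(t,x)$ and use the parabolic metric $d(z,z')=\max(|t-t'|^{1/2},|x-x'|)$. The argument $z$ of a coefficient is usually suppressed. Integrals without a domain are over $Q$. The norms of $L^2(Q)$ and $L^\infty(Q)$ are $|\cdot|_2$ and $|\cdot|_\infty$. We put
$$\|u\|_r=(E|u|_2^r)^{1/r},$$
and $\mathbb L^r$ is the space of progressively measurable fields with $\|u\|_r<\infty$. The exponent conjugate to $r$ is $r'$.

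The letters $c,C$ denote positive constants. The letter $M$ denotes an $\mathcal F_T$-measurable random variable with finite moments of all orders. All three may change from line to line. They may depend on the data and on fixed exponents, but never on a scale or on an angle of rotation.

Let $S_t=e^{t\Delta}$, with kernel $\Gamma_t(x)=\sum_k e^{-\lambda_kt+2\pi\mathrm ikx}$, where $\lambda_k=4\pi^2k^2$. For $z=(t,x)$ let $\Gamma^z(s,y)=\Gamma_{s-t}(y-x)1_{s>t}$. Parseval's identity gives

$$|\Gamma^z|_2\le C,\qquad |\Gamma^z1_{\{s\le t+\rho^2\}}|_2^2\le C\rho,\qquad |\Gamma^z-\Gamma^{z'}|_2^2\le C\,d(z,z'). \tag{2.1}$$

For a finite signed measure $\nu$ on $Q$ and $u\in L^2(Q)$, put
$$K\nu=\int\Gamma^z\,\nu(dz)\in L^2(Q),\qquad K^*u(z)=\int u\,\Gamma^z.$$
By (2.1), $K^*$ is bounded from $L^2(Q)$ to $C(\bar Q)$.

Let $Z(t)=S_ty_0+\sigma\int_0^tS_{t-s}\,dW(s)$. By (2.1) and Kolmogorov's criterion, for each $\alpha<1/2$,

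$$|Z|_\infty\le M,\qquad |Z(z)-Z(z')|\le M\,d(z,z')^\alpha. \tag{2.2}$$

A random measure on $Q$ is *adapted* if its restriction to $[0,t]\times\mathbb T$ is $\mathcal F_t$-measurable for each $t$. The set $\mathcal A$ of admissible controls consists of the adapted nonnegative measures with $E[\xi(Q)^2]<\infty$. Equation (1.1) means that

$$Y=Z+X,\qquad X=K(b(Y)-\xi). \tag{2.3}$$

This Volterra equation has a unique solution in $\mathbb L^2$. The same formula defines $Y(T)\in L^1(\mathbb T)$. Testing the equation against $h$ gives

$$J(\xi)=\int_{\mathbb T}h(0)y_0\,dx+E\int\varphi(Y),\qquad \varphi(z,y):=f+hb+(h_t+\Delta h)y. \tag{2.4}$$

Note that $\varphi_{yy}\le-\kappa$, and that $\varphi_{yy}$ is bounded with all its derivatives.

**Lemma 2.1** *Let $1<r<\infty$ and $u\in\mathbb L^r$.*

*(a) The field $K^\circ u(t,x):=E[K^*u(t,x)\mid\mathcal F_t]$ has a continuous version, and $E|K^\circ u|_\infty^r\le C\|u\|_r^r$. For every adapted signed measure $\nu$ with $|\nu|(Q)\in L^{r'}(\Omega)$,*
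$$E\int K^\circ u\,d\nu=E\int u\,K\nu. \tag{2.5}$$

*(b) Let $\beta$ be progressively measurable and bounded by a constant. Then $R=K^\circ(u+\beta R)$ has a unique solution in $\mathbb L^r$, and $E|R|_\infty^r\le C\|u\|_r^r$. Moreover $R(t)=E[\tilde R(t)\mid\mathcal F_t]$, where $\tilde R=K^*(u+\beta\tilde R)$.*

*Proof.* (a) The $C(\bar Q)$-valued martingale $s\mapsto E[K^*u\mid\mathcal F_s]$ has a continuous version. To see this, approximate $K^*u$ by simple random variables and use Doob's inequality and the continuity of Brownian martingales. Evaluation at $s=t$ gives $K^\circ u$ and the estimate. This field is the optional projection of $K^*u$, so (2.5) follows from Fubini's theorem.

(b) The equation for $\tilde R$ is a pathwise Volterra equation, and $|\tilde R|_\infty\le C|u|_2$. Conditioning gives a solution $R$. Uniqueness follows from Gronwall's lemma applied to $E\|R(t)\|_{L^2(\mathbb T)}$. □

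Let $L=\partial_t-\Delta$. Functions on $Q$ are extended by zero to $t<0$, and $L$ acts on them as distributions on $(-\infty,T)\times\mathbb T$. Let $[u]\in[0,\infty]$ be the total variation of $Lu$. For example, $[1]=1$. Put
$$\omega_\rho(u)=\rho^{-3}\iint_{d(z,z')\le\rho}|u(z)-u(z')|^2\,dz\,dz',$$
where $z,z'$ range over $Q$. Finally, let $\chi_a(y)=(y-a)^+$ for $a\ge0$ and $\chi_a(y)=(a-y)^+$ for $a<0$.

**Lemma 2.2** *Let $u,w$ be bounded functions with $[u],[w]<\infty$. Then*

*(a) $|\int uF|\le[u]\,|K^*F|_\infty$ for $F\in L^2(Q)$;*

*(b) $[uw]\le C(|u|_\infty+[u])(|w|_\infty+[w])$;*

*(c) $[\chi_a(u)]\le2[u]$ for all $a$;*

*(d) $\omega_\rho(u)\le C\rho^2|u|_\infty[u]$.*

*Proof.* Convolution with a mollifier supported in positive times increases neither $|u|_\infty$ nor $[u]$. Also $[\cdot]$ is lower semicontinuous in $L^1$. So we may assume that $u,w$ are smooth and vanish for $t\le0$. Then $u=KLu$, which gives (a).

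Integration by parts gives $|u_x|_2^2\le\int u\,Lu\le|u|_\infty[u]$. Together with $L(uw)=uLw+wLu-2u_xw_x$, this gives (b).

Let $\chi\ge0$ be smooth and convex, with $\chi(0)=0$ and $|\chi'|\le1$. Then $L\chi(u)=\chi'(u)Lu-\chi''(u)u_x^2$. Integrating over $Q$ shows that $\int\chi''(u)u_x^2\le[u]$. Hence $[\chi(u)]\le2[u]$, and (c) follows by approximation.

For (d), spatial increments are controlled by $|u_x|_2$. For time increments write $u(t+\tau)-u(t)=(S_\tau-1)u(t)+\hat u(t)$. The first term has squared $L^2$ norm at most $\tau|u_x|_2^2$. The second is bounded by $2|u|_\infty$, and by Duhamel's formula its $L^1$ norm is at most $\tau[u]$. □

Given $\xi\in\mathcal A$, put $\beta=b_y(Y)$. Use Lemma 2.1(b) to define $R$, $\tilde R$ and $g$ by

$$R=K^\circ g,\qquad g=\varphi_y(Y)+\beta R. \tag{2.6}$$

Then $p=h+R$ is the mild solution of the backward equation in (1.3).

**Theorem 2.3 (Existence and maximum principle)** *There is a unique optimal control $\xi\in\mathcal A$. It is the only admissible control for which, almost surely,*
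$$R\ge0\ \text{ on }\bar Q,\qquad \int R\,d\xi=0. \tag{2.7}$$
*For this control,*
$$|X|_\infty+[X]+\xi(Q)+|\tilde R|_\infty+[\tilde R]+|R|_\infty+|g|_\infty\le M, \tag{2.8}$$
$$E[\omega_\rho(X)+\omega_\rho(R)]\le C\rho^2\qquad(0<\rho\le1). \tag{2.9}$$

*Proof.* Call $X\in\mathbb L^2$ a subsolution if $LX\le b(Z+X)$. Since $b$ is concave and Lipschitz, the subsolutions form a closed convex set. The maximum of two subsolutions is a subsolution. This is Kato's inequality, obtained by applying a smooth, convex, increasing approximation of the maximum to the mollified functions.

Choose $c_0$ with $|b(y)|\le c_0(1+|y|)$, and $y_*\ge1$ with $\varphi_y>0$ for $y\le-y_*$. Put
$$m(t)=e^{2c_0t}\Big(y_*+\sup_{s\le t,\,x}|Z(s,x)|\Big).$$
Then $L(-m)\le-2c_0m\le b(Z-m)$, so $-m$ is a subsolution. Also $Z-m\le-y_*$.

If $X\ge-m$ is a subsolution, then $\xi=b(Z+X)-LX$ is an adapted nonnegative measure. Testing against constants in $x$ gives $\xi(Q)\le m(T)+\int|b(Z+X)|$, so $\xi\in\mathcal A$.

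The continuous, uniformly concave functional $E\int\varphi(Z+X)$ has a unique maximiser among the subsolutions $X\ge-m$. Any subsolution which violates this bound is strictly improved by passing to $X\vee(-m)$. By (2.4), there is a unique optimal control.

Let $\nu$ be such that $\xi+\varepsilon\nu\in\mathcal A$ for small $\varepsilon>0$. The right derivative $U$ of the state in this direction solves $U=K(\beta U-\nu)$. By (2.5),
$$0\ge E\int\varphi_y(Y)U=E\int(g-\beta R)U=-E\int R\,d\nu.$$
The choices $\nu=1_{\{R<0\}}dz$ and $\nu=-\xi$ give (2.7).

Conversely, suppose that (2.7) holds, and let $\bar\xi\in\mathcal A$ have state $\bar Y$. Concavity and (2.5) give
$$J(\bar\xi)-J(\xi)\le E\int R\,[b(\bar Y)-b(Y)-\beta(\bar Y-Y)]-E\int R\,d\bar\xi\le0.$$

For the optimal control, $-m\le X\le K|b(Y)|\le C|b(Y)|_2$. Gronwall's lemma then gives $|X|_\infty\le Cm(T)$, and the bounds on $\xi(Q)$ and $[X]$ follow. Lemma 2.1 gives the bounds on $|R|_\infty$, $|\tilde R|_\infty$ and $|g|_\infty$. Maximal $L^2$ regularity for the heat equation gives $|\partial_t\tilde R|_2+|\Delta\tilde R|_2\le M$, whence $[\tilde R]\le M$.

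The estimate for $\omega_\rho(X)$ is Lemma 2.2(d). Finally $R_x\in\mathbb L^2$, and $R(t)-\int_0^tE[\partial_s\tilde R(s)\mid\mathcal F_s]\,ds$ is a square integrable $L^2(\mathbb T)$-valued martingale. Hence $\int_0^{T-\tau}E\|R(t+\tau)-R(t)\|_{L^2(\mathbb T)}^2dt\le C\tau$, and the estimate for $\omega_\rho(R)$ follows. □

From now on all these symbols refer to the optimal control. We put
$$\mathcal C=\{z\in\bar Q:R(z)=0\},\qquad \mathcal T=\operatorname{supp}\xi(dt\times\mathbb T)\subset[0,T],\qquad \gamma=-\varphi_{yy}(Y)-R\,b_{yy}(Y).$$
The compact set $\mathcal C$ contains $\operatorname{supp}\xi$ and $\{T\}\times\mathbb T$. We have $\kappa\le\gamma\le M$.

## 3 Differentiability under rotations of the noise

Let $W'$ be an independent copy of $W$, and work on the space generated by $(W,W')$. Adaptedness, $\mathbb L^r$ and $K^\circ$ now refer to the joint filtration. Lemma 2.1 and (2.6) remain valid. We keep $\mathcal F_t$ for the filtration of $W$ and write $E'=E[\,\cdot\mid\mathcal F_T]$.

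Fix $0\le s_0<s_1\le T$ and an $\mathcal F_{s_0}$-measurable orthogonal projection $\Pi$ on $L^2(\mathbb T)$ of bounded rank. For $\theta\in\mathbb R$ define
$$dW^\theta=dW+1_{[s_0,s_1]}\Pi\,[(\cos\theta-1)\,dW+\sin\theta\,dW'],$$
$$dW'^\theta=dW'+1_{[s_0,s_1]}\Pi\,[(\cos\theta-1)\,dW'-\sin\theta\,dW].$$
This pair has the same law as $(W,W')$. For a functional $F$ of the noises write $F^\theta=F(W^\theta,W'^\theta)$.

Since $\Pi^\theta=\Pi$, the maps $F\mapsto F^\theta$ form a group of isometries. The group preserves the joint filtration, so it commutes with $K^\circ$. It is strongly continuous on $\mathbb L^r$, as one checks on bounded continuous cylindrical functionals.

Put $V(t)=\sigma\int_0^t1_{[s_0,s_1]}(s)S_{t-s}\Pi\,dW(s)$, and define $V'$ in the same way from $W'$. Then
$$Z^\theta=Z+(\cos\theta-1)V+\sin\theta\,V',\qquad V'^\theta=\cos\theta\,V'-\sin\theta\,V.$$
A dot denotes the two-sided derivative at $\theta=0$.

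**Theorem 3.1** *Let $1<r<2$. The derivatives $\dot Y$, $\dot g$ and $\dot R$ exist in the norms of $\mathbb L^2$, $\mathbb L^r$ and $L^r(\Omega;C(\bar Q))$, respectively. They satisfy:*

*(i) $\dot g=-\gamma\dot Y+\beta\dot R$, $\ \dot R=K^\circ\dot g$, $\ \|\dot g\|_r\le C\|\dot Y\|_2$ and $\|\dot Y\|_2\le C\|V\|_{r'}$;*

*(ii) almost surely, $\dot R=0$ everywhere on $\mathcal C$;*

*(iii) $E\int\gamma\dot Y^2\le-E\int\dot g\,V'$;*

*(iv) $E\int\dot g\,F'=E\int gF$ whenever $F,F'\in\mathbb L^{r'}$ and $F'^\theta=\cos\theta\,F'-\sin\theta\,F$.*

*The constants do not depend on $\Pi,s_0,s_1$.*

*Proof.* Write $\delta F=F^\theta-F$, $\delta b=b(Y^\theta)-b(Y)$, and so on. The rotated fields satisfy (2.3), (2.6) and (2.7) with $Z^\theta$ in place of $Z$. By (2.7), $\int\delta R\,d(\delta\xi)\le0$. Hence (2.5) gives $E\int\delta g\,\delta X\ge E\int\delta R\,\delta b$, that is,

$$E\int(\delta R\,\delta b-\delta g\,\delta Y)\le-E\int\delta g\,\delta Z. \tag{3.1}$$

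The integrand on the left equals
$$-\delta\varphi_y\,\delta Y+R^\theta(\delta b-\beta^\theta\delta Y)+R(\beta\,\delta Y-\delta b).$$
By concavity and $R,R^\theta\ge0$, it is at least $\kappa(\delta Y)^2$.

Next, $\delta R=K^\circ\delta g$ and $\delta g=(\delta\varphi_y+R\,\delta\beta)+\beta^\theta\delta R$. The bracket is bounded by $M|\delta Y|$. Hölder's inequality and Lemma 2.1(b) give, for every $r\in(1,2)$,

$$\|\delta g\|_r+(E|\delta R|_\infty^r)^{1/r}\le C\|\delta Y\|_2. \tag{3.2}$$

By (3.1) and (3.2), $\|\delta Y\|_2\le C\|\delta Z\|_{r'}\le C|\theta|\,\|V\|_{r'}$. A vector whose orbit under a strongly continuous unitary group is Lipschitz belongs to the domain of the generator, by Stone's theorem and Fatou's lemma. So $\dot Y$ exists in $\mathbb L^2$.

It follows that $(\delta\varphi_y+R\,\delta\beta)/\theta\to-\gamma\dot Y$ in $\mathbb L^r$. Also $\delta\beta\,\delta R/\theta\to0$ in $\mathbb L^r$. Indeed, $|\delta\beta|_2$ is bounded and tends to zero in probability, and (3.2) holds with a larger exponent too. Lemma 2.1(b), with the coefficient $\beta$, now gives the existence of $\dot R$ and $\dot g$, and (i).

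On $\mathcal C$ we have $\delta R\ge0$ for both signs of $\theta$. Along suitable sequences $\theta\downarrow0$ and $\theta\uparrow0$, the quotient $\delta R/\theta$ converges uniformly to $\dot R$, almost surely. This gives (ii).

For (iii), divide (3.1) by $\theta^2$ and apply Fatou's lemma along a subsequence. For (iv), differentiate the constant function $\theta\mapsto E\int g^\theta F'^\theta$. □

## 4 Upper bound for the dimension of the contact set

A *box of generation $n\ge0$* is a set $[j4^{-n},(j+1)4^{-n})\times[k2^{-n},(k+1)2^{-n})$, with integers $j\ge0$ and $0\le k<2^n$. Let $N_n$ be the number of such boxes which meet $\mathcal C$. The trivial bound is $N_n\le C2^{3n}$.

**Theorem 4.1** *Under Assumption (A), for every $\eta>0$ there is $C$ such that*
$$E[N_n]\le C\,2^{(3/2+\eta)n}\qquad\text{for all }n\ge0.$$

For the proof we apply Section 3 with $[s_0,s_1]=[0,T]$. We take for $\Pi$ the projection onto the Fourier modes with $1\le\ell|k|\le2$, where $\ell>0$ is small. Then

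$$v(t):=E[V(t,x)^2]\le C\ell,\qquad \int uV=\sigma\int\Pi K^*u\,dW,\qquad |\Pi K^*u|_2\le C\ell^2|\Pi u|_2 \tag{4.1}$$

for deterministic $u\in L^2(Q)$.

Let $w$ be an $\mathcal F_T$-measurable field with $|w|_\infty\le M$. Given $\mathcal F_T$, the fields $K(wV')$ and $K^*(wV')$ are Gaussian. By (2.1) and (4.1) their pointwise variances are at most $M\ell^4$. Thus, for every $q<\infty$,

$$\|V\|_q\le C\ell^{1/2},\qquad \|K(wV')\|_q+\|K^*(wV')\|_q\le C\ell^2. \tag{4.2}$$

For a function $\psi(z,y)$ and $a\in\mathbb R$, put
$$F^\psi_a(z)=\psi(z,Z(z)+a)\,V(z)-\psi_y(z,Z(z)+a)\,v(t).$$
Note that $\partial_aF^\psi_a=F_a^{\psi_y}$.

**Lemma 4.2** *Let $\psi=\partial_y^j\varphi$ or $\psi=\partial_y^jb$, where $j\in\{1,2,3\}$. Let $a\in\mathbb R$, with $a=0$ if $j=1$. For every $\eta>0$, uniformly in $a$,*
$$\big(E|K^*F^\psi_a|_\infty^2\big)^{1/2}\le C\ell^{5/2-\eta}.$$

*Proof.* Condition on $Z-V$, which is independent of $\Pi W$. We use Malliavin calculus with respect to $\Pi W$ only, over the Hilbert space $\mathcal H=\Pi L^2(Q)$. Let $D$ be the derivative and $\operatorname{div}$ the divergence. Meyer's inequality [N, Section 1.5] states that, for $1<q<\infty$,
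$$E|\operatorname{div}U|^q\le C_q\big(E|U|_{\mathcal H}^q+E|DU|_{\mathcal H\otimes\mathcal H}^q\big).$$

Put $k_z=DV(z)=DZ(z)$, so that $|k_z|_{\mathcal H}^2=v(t)$. Write $\Psi(z)=\psi(z,Z(z)+a)$. Then $F_a^\psi(z)=\operatorname{div}(\Psi(z)k_z)$. For fixed $z_0$ it follows that
$$K^*F_a^\psi(z_0)=\operatorname{div}U,\qquad U=\int\Gamma^{z_0}(z)\Psi(z)k_z\,dz=\sigma\Pi K^*(\Gamma^{z_0}\Psi).$$

Let $0<s<\alpha<1/2$. The norm of $\Gamma^{z_0}$ in $L^2(0,T;H^s(\mathbb T))$ is bounded, because $\sum_{k\ne0}|k|^{2s-2}<\infty$. Functions in $C^\alpha(\mathbb T)$ are multipliers of $H^s(\mathbb T)$, and $\sup_t\|\Psi(t)\|_{C^\alpha}\le M$ by (2.2). So (4.1) gives
$$|U|_{\mathcal H}\le C\ell^2|\Pi(\Gamma^{z_0}\Psi)|_2\le M\ell^{2+s}.$$
Since $D\Psi(z)=\psi_yk_z$ and $\psi_y$ is bounded, (4.1) also gives
$$|DU|_{\mathcal H\otimes\mathcal H}^2\le C\ell^4\int(\Gamma^{z_0})^2v\le C\ell^5.$$
Therefore $K^*F_a^\psi(z_0)$ has norm at most $C\ell^{2+s}$ in each $L^q(\Omega)$, uniformly in $z_0$ and $a$.

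Take an $\ell^5$-net of $(\bar Q,d)$ with at most $C\ell^{-15}$ points. The maximum of $|K^*F_a^\psi|$ over the net has $L^q$ norm at most $C\ell^{2+s-15/q}$. By (2.1), the supremum over $\bar Q$ exceeds this maximum by at most $C\ell^{5/2}|F_a^\psi|_2$, and $\|F_a^\psi\|_2\le C$. Choose $s$ close to $1/2$ and $q$ large. □

The perturbation $V'$ has size $\ell^{1/2}$. The next lemma shows that the response to it is much smaller.

**Lemma 4.3** *For $1<r<2$ and $\eta>0$ we have $\|\dot g+\gamma V'\|_r\le C\ell^{5/4-\eta}$.*

*Proof.* Put $\dot X=\dot Y-V'$ and $\mathcal E=E\int\gamma\dot X^2$. Expand the square and use Theorem 3.1(iii), (i) and (iv), in this order:

$$\mathcal E\le E\int\big[-\dot gV'+2(\dot g-\beta\dot R)V'+\gamma v\big]=E\int(gV+\gamma v)-2E\int\beta\dot RV'. \tag{4.3}$$

By (2.5), (4.2) and Theorem 3.1(i),
$$\Big|E\int\beta\dot RV'\Big|=\Big|E\int\dot g\,K(\beta V')\Big|\le C\ell^{5/2}.$$

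By the definitions of $g$ and $\gamma$,
$$(gV+\gamma v)(z)=F^{\varphi_y}_{X(z)}(z)+R(z)F^{b_y}_{X(z)}(z).$$
The last factor is $\mathcal F_t$-measurable, so under the expectation we may replace $R$ by $\tilde R$. We must therefore estimate $E\int wF_X^\psi$ for $(w,\psi)=(1,\varphi_y)$ and $(w,\psi)=(\tilde R,b_y)$. Taylor's formula gives
$$F_X^\psi=F_0^\psi+XF_0^{\psi_y}+\int_{\mathbb R}\chi_a(X)F_a^{\psi_{yy}}\,da.$$
By (2.8) and Lemma 2.2(b),(c),
$$[w]+[wX]\le M,\qquad [w\chi_a(X)]\le M1_{\{|a|\le M\}}.$$
Lemma 2.2(a), Lemma 4.2 and the Cauchy–Schwarz inequality now yield
$$\Big|E\int wF_X^\psi\Big|\le C\ell^{5/2-\eta}\Big(1+\int_{\mathbb R}\big(E[M^21_{\{|a|\le M\}}]\big)^{1/2}da\Big)\le C\ell^{5/2-\eta}.$$
Thus $\mathcal E\le C\ell^{5/2-\eta}$. Since $\gamma\le M$, it follows that $\|\gamma\dot X\|_r\le C\ell^{5/4-\eta}$.

Finally let $R_0=K^\circ(\gamma V')$. By Jensen's inequality and (4.2), $\|R_0\|_2\le C\ell^2$. The field $\hat R=\dot R+R_0$ solves $\hat R=K^\circ(-\gamma\dot X-\beta R_0+\beta\hat R)$. By Lemma 2.1(b), $\|\dot R\|_r\le C\ell^{5/4-\eta}$. The lemma follows because $\dot g+\gamma V'=-\gamma\dot X+\beta\dot R$. □

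We shall test the identity $\dot R=0$ against charges placed on $\mathcal C$. The charges should almost cancel in every box, and each must be chosen before the later contact points are known. The following lemma makes this possible. Its energy identity is the one behind the least mean squares filter [HSK], and its use for balancing follows [ALS].

**Lemma 4.4** *Let $u_1,\dots,u_I$ be unit vectors in a Euclidean space. For $G\in\mathbb R^I$ define*
$$w_0=0,\qquad a_i=G_i-\langle w_{i-1},u_i\rangle,\qquad w_i=w_{i-1}+a_iu_i.$$
*Then $|w_I|^2+|a-G|^2=|G|^2$. In particular, the linear maps $G\mapsto w_I$ and $G\mapsto a$ have norms at most $1$ and $2$. Moreover $a_i=G_i+\sum_{j<i}A_{ij}G_j$ with $|A_{ij}|\le1$.*

*Proof.* We have $|w_i|^2-|w_{i-1}|^2=2a_i(G_i-a_i)+a_i^2=G_i^2-(G_i-a_i)^2$. Sum over $i$. The numbers $A_{ij}$ are entries of the contraction $G\mapsto a-G$. □

**Proof of Theorem 4.1.** Fix $0<\eta<1/14$. Let $n$ be large and put
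$$\rho=2^{-n},\qquad \ell=\rho^{1+\eta},\qquad \Sigma_n=\sum_{m=0}^n2^{-m}N_m.$$
Then $1\le\Sigma_n\le C\rho^{-2}$.

*Step 1: selection of contact points.* Among the boxes of generation $n$ which meet $\bar Q$, discard those not contained in $[\rho^2,T-\rho^2]\times\mathbb T$. There are at most $C/\rho$ of these. Divide the others into four classes according to the parities of $j$ and $k$. Fix a class for which the expected number of boxes meeting $\mathcal C$ is largest.

For each box of this class whose closure meets $\mathcal C$, select the earliest point of $\mathcal C$ in the closure, taking the leftmost one in case of a tie. List the selected points as $z_i=(t_i,x_i)$, $1\le i\le I$, in order of time. Ties are broken by a fixed ordering of the boxes.

Since $R$ is continuous and adapted, $t_i$ is an $(\mathcal F_t)$-stopping time (infinite if $i>I$), and $x_i$ is $\mathcal F_{t_i}$-measurable. We have

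$$d(z_i,z_j)\ge\rho\ \ (i\ne j),\qquad I\le N_n,\qquad E[N_n]\le4E[I]+C/\rho. \tag{4.4}$$

*Step 2: the charges.* Fix a smooth, even, nonzero function $\vartheta\ge0$ supported in $\{1<|k|<2\}$. Apply the spatial Fourier multiplier $\ell^{-1/2}\vartheta(\ell k)$ to $V'$, and let $G_i$ be the value of the result at $z_i$. Given $\mathcal F_T$, the vector $G$ is centred Gaussian. Its covariance with $V'$ is

$$\zeta_j(z):=E'[G_jV'(z)]=\sigma^2\ell^{-1/2}\sum_k\vartheta(\ell k)\frac{e^{-\lambda_k|t-t_j|}-e^{-\lambda_k(t+t_j)}}{2\lambda_k}\,e^{2\pi\mathrm ik(x-x_j)}. \tag{4.5}$$

The covariance $E'[G_iG_j]$ is given by the same sum at $z=z_i$, with $\ell^{-1}\vartheta^2$ in place of $\ell^{-1/2}\vartheta$. By Poisson summation, for every $q$,

$$|\zeta_j(z)|\le C_q\ell^{1/2}\Big(1+\frac{d(z,z_j)}\ell\Big)^{-q},\qquad |E'[G_iG_j]|\le C_q\Big(1+\frac{d(z_i,z_j)}\ell\Big)^{-q}. \tag{4.6}$$

By the separation in (4.4), the conditional covariance matrix of $G$ has bounded absolute row sums. So its operator norm is at most $C$.

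Apply Lemma 4.4 with $u_i=(n+1)^{-1/2}(1_B(z_i))_B$, where $B$ runs through the boxes of generations $0,\dots,n$ which meet $\bar Q$. Put
$$\nu=\sum_{i\le I}a_i\delta_{z_i}.$$
This measure is adapted, because $a_i$ depends only on $(z_j,G_j)_{j\le i}$. It is carried by $\mathcal C$, and its total variation has all moments. We have $(\nu(B))_B=(n+1)^{1/2}w_I$. Hence the conditional covariance matrices of $(\nu(B))_B$ and of $(a_i)$ have norms at most $C(n+1)$ and $C$.

*Step 3: an upper bound.* Let $z_B$ be the initial corner of $B$. Put $\Gamma_B=\Gamma^{z_B}-\Gamma^{z_{\hat B}}$, where $\hat B$ is the parent of $B$, and put $\Gamma_B=\Gamma^{z_B}$ in generation $0$. Let $B_i$ be the box of generation $n$ containing $z_i$. Then
$$K\nu=\sum_{B\cap\mathcal C\ne\emptyset}\nu(B)\,\Gamma_B+\sum_ia_i\,(\Gamma^{z_i}-\Gamma^{z_{B_i}}).$$
By (2.1), $|\Gamma_B|_2^2\le C2^{-m}$ in generation $m$, and $|\Gamma^{z_i}-\Gamma^{z_{B_i}}|_2^2\le C\rho$. Applying the covariance bounds at each point of $Q$ and integrating, we obtain
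$$E'|K\nu|_2^2\le C(n+1)\Sigma_n.$$
The field $K\nu$ is conditionally Gaussian, and $E[\Sigma_n^{r'/2}]\le C\rho^{2-r'}E[\Sigma_n]$. So we can fix $r<2$, close enough to $2$, such that
$$\|K\nu\|_{r'}\le C\rho^{-\eta}E[\Sigma_n]^{1/2}.$$

By Theorem 3.1(ii) and (2.5), $E\int\dot g\,K\nu=E\int\dot R\,d\nu=0$. Lemma 4.3 therefore gives

$$E\int\gamma V'K\nu=E\int(\dot g+\gamma V')K\nu\le C\rho^{5/4-2\eta}E[\Sigma_n]^{1/2}. \tag{4.7}$$

*Step 4: a lower bound.* By Lemma 4.4,

$$E'\int\gamma V'K\nu=\sum_i\int\gamma\,\zeta_i\Gamma^{z_i}+\sum_{j<i}A_{ij}\int\gamma\,\zeta_j\Gamma^{z_i}. \tag{4.8}$$

Let $j<i$, so that $t_j\le t_i$. If $d(z,z_j)\ge\rho^{1+\eta/2}$, then $\zeta_j(z)$ is smaller than any power of $\rho$, by (4.6). If $d(z,z_j)<\rho^{1+\eta/2}$ and $t>t_i$, then $t-t_i\le\rho^{2+\eta}$, and $|x-x_i|\ge\rho/2$ by (4.4). In this case $\Gamma^{z_i}(z)$ is smaller than any power of $\rho$. Since $I\le C\rho^{-3}$, the second sum in (4.8) is at most $M\rho^3$ in absolute value.

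For the first sum, (4.5) and $\rho^2\le t_i\le T-\rho^2$ give
$$\int\zeta_i\Gamma^{z_i}=\sigma^2\ell^{-1/2}\sum_k\vartheta(\ell k)\frac{(1-e^{-2\lambda_kt_i})(1-e^{-2\lambda_k(T-t_i)})}{4\lambda_k^2}\ge c\,\ell^{5/2}.$$

The balls $U_i=\{d(\cdot,z_i)<\rho/2\}$ are disjoint subsets of $Q$. Let $\gamma_i\ge\kappa$ be the average of $\gamma$ over $U_i$. We estimate the error made by replacing $\gamma$ with $\gamma_i$ in the $i$-th term. By (4.6), the regions $Q\setminus U_i$ contribute at most $M\rho^3$ in total. By (4.6) and (2.1), the region $U_i$ contributes at most $C\rho\,\|\gamma-\gamma_i\|_{L^2(U_i)}$.

From (2.2) and the definition of $\gamma$,
$$|\gamma(z)-\gamma(z')|\le M\big(d(z,z')^{1/4}+|X(z)-X(z')|+|R(z)-R(z')|\big).$$
With $\Theta=\omega_\rho(X)+\omega_\rho(R)$, it follows that
$$\sum_i\|\gamma-\gamma_i\|_{L^2(U_i)}^2\le M(\rho^{7/2}I+\Theta).$$
By the Cauchy–Schwarz inequality in $i$, we arrive at
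$$E'\int\gamma V'K\nu\ge c\,\ell^{5/2}I-M\big(\rho^{11/4}I+\rho\,I^{1/2}\Theta^{1/2}+\rho^3\big).$$

Since $I\le C\rho^{-3}$ and $M$ has all moments, $E[MI]\le\rho^{-\eta}E[I]+C$. The same holds with $M^2$ in place of $M$. Also $E[\Theta]\le C\rho^2$ by (2.9). Hence

$$E\int\gamma V'K\nu\ge\big(c\rho^{5/2+5\eta/2}-\rho^{11/4-\eta}\big)E[I]-C\rho^{2-\eta}(1+E[I])^{1/2}. \tag{4.9}$$

*Step 5: conclusion.* As $\eta<1/14$, the coefficient of $E[I]$ in (4.9) is at least $c\rho^{5/2+5\eta/2}$ for large $n$, with a smaller $c$. As $I\le\Sigma_n/\rho$, the last term in (4.9) is bounded by a multiple of the right side of (4.7). Combining (4.4), (4.7) and (4.9), we get

$$E[N_n]\le C\,2^{(5/4+5\eta)n}E[\Sigma_n]^{1/2}. \tag{4.10}$$

After enlarging $C$, this holds for all $n\ge0$. Since $\Sigma_m$ increases with $m$, summation gives
$$E[\Sigma_n]\le C\,2^{(1/4+5\eta)n}E[\Sigma_n]^{1/2}.$$
Thus $E[\Sigma_n]^{1/2}\le C2^{(1/4+5\eta)n}$. Inserting this in (4.10) yields $E[N_n]\le C2^{(3/2+10\eta)n}$. Since $\eta$ can be arbitrarily small, the theorem follows. □

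## 5 Lower bound for the dimension of the set of action times

By Theorem 4.1, the projection of $\mathcal C$ on the time axis is almost surely Lebesgue null. So the compact set $\mathcal T$ is nowhere dense. We now show that it is nevertheless large near each of its points.

**Theorem 5.1** *Under Assumption (A), almost surely, $\mathcal T\cap U$ has lower box dimension at least $1/3$ for every open set $U\subset\mathbb R$ which meets $\mathcal T$.*

The main step is to show that an action is unlikely to be followed at once by a long pause.

**Lemma 5.2** *Fix $\eta>0$ and $0<T_0<T$. Let $0<\varepsilon\le\min(1,T_0/2)$, $\varepsilon\le s\le T-T_0$ and $A_0\in\mathcal F_{s-\varepsilon}$. Put*
$$A=A_0\cap\{\mathcal T\cap[s-\varepsilon,s)\ne\emptyset\},\qquad H=\{\mathcal T\cap[s,s+T_0)=\emptyset\}.$$
*Then, with $C$ independent of $\varepsilon$, $s$ and $A_0$,*
$$\mathbb P(A\cap H)\le C\varepsilon^{1/3-\eta}\,(\mathbb P(A)+\varepsilon).$$

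*Proof.* We may assume that $\eta$ is small. Write $\pi_A=\mathbb P(A)+\varepsilon$, and fix $r\in(1,2)$ with $1-2/r'\le\eta$. By Hölder's inequality and $\pi_A\ge\varepsilon$,

$$E[M1_A]\le C\varepsilon^{-\eta}\pi_A,\qquad \mathbb P(A)^{2/r'}\le\varepsilon^{-\eta}\pi_A. \tag{5.1}$$

Let $\tau$ be the first point of $\mathcal T$ in $[s-\varepsilon,T]$, or $T$ if there is none. This is a stopping time, and $A\in\mathcal F_\tau\cap\mathcal F_s$. On $A$, let $x_\tau$ be the first zero of $R(\tau,\cdot)$ in $[0,1)$, and put $z_\tau=(\tau,x_\tau)$.

Let $w=\varepsilon^{1/3}$, let $O$ be the arc of length $w$ centred at $x_\tau$, and let $\phi=w^{-1/2}1_A1_O$. Apply Section 3 with $[s_0,s_1]=[s,s+\varepsilon]$ and $\Pi=\phi\otimes\phi$. Put $B_t=\langle W(t)-W(s),\phi\rangle$, and define $B'_t$ in the same way from $W'$. Then
$$V'=\sigma\sqrt w\int_s^{s+\varepsilon}\Big(\frac1w\int_O\Gamma^{(t,y)}dy\Big)dB'_t.$$
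We compare $V'$ with a perturbation issued from the contact point itself. Define
$$\hat\Gamma=1_A\Gamma^{z_\tau}1_{\{t>s+\varepsilon\}},\qquad F=\sigma\sqrt w\,B_{s+\varepsilon}\hat\Gamma,\qquad F'=\sigma\sqrt w\,B'_{s+\varepsilon}\hat\Gamma.$$
On $A$, (2.1) gives $|\Gamma^{(t,y)}-\hat\Gamma|_2^2\le Cw$ for $(t,y)\in[s,s+\varepsilon]\times O$. So $V'-F'$ is conditionally Gaussian with $E'|V'-F'|_2^2\le C\varepsilon w^21_A$. By (5.1),
$$\|V'-F'\|_{r'}^2\le C\varepsilon^{1-\eta}w^2\pi_A.$$
Theorem 3.1(i), (iii) and (iv) give $\kappa\|\dot Y\|_2^2\le C\|\dot Y\|_2\|V'-F'\|_{r'}+|E\int gF|$. Hence

$$\|\dot Y\|_2^2\le C\varepsilon^{1-\eta}w^2\pi_A+C\Big|E\int gF\Big|. \tag{5.2}$$

We have $E\int gF=\sigma\sqrt w\,E[B_{s+\varepsilon}\,\Xi]$, where
$$\Xi=E\Big[\int g\,\hat\Gamma\ \Big|\ \mathcal F_{s+\varepsilon}\Big]=1_A\,\big(S_{s+\varepsilon-\tau}R(s+\varepsilon)\big)(x_\tau).$$
In particular $0\le\Xi\le M$. Since $R(z_\tau)=0$ on $A$, (2.5) gives $E[1_A\int g\,\Gamma^{z_\tau}]=0$. Therefore
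$$E[\Xi]\le2\varepsilon\,E[1_A|g|_\infty]\le C\varepsilon^{1-\eta}\pi_A.$$
Splitting according to whether $|B_{s+\varepsilon}|\le\varepsilon^{1/2-\eta}$, we obtain
$$|E[B_{s+\varepsilon}\Xi]|\le\varepsilon^{1/2-\eta}E[\Xi]+C\varepsilon^3\le C\varepsilon^{3/2-2\eta}\pi_A.$$
With $w=\varepsilon^{1/3}$, (5.2) becomes

$$\|\dot Y\|_2^2\le C\varepsilon^{5/3-2\eta}\pi_A. \tag{5.3}$$

We now bound $\|\dot Y\|_2$ from below. Let $Q_0=[0,s+T_0)\times\mathbb T$. Before time $s$ we have $\xi^\theta=\xi$. On $H$, the measure $\xi$ vanishes on $[s,s+T_0)\times\mathbb T$. So on $H$ we have $K(\xi^\theta-\xi)\ge0$ in $Q_0$, for both signs of $\theta$.

By (2.3), $K\xi^\theta$ is differentiable in $\mathbb L^2$ at $\theta=0$, with derivative $K(\beta\dot Y)-\dot Y+V'$. This derivative must therefore vanish on $H\times Q_0$. Hence $\|V'\|_{L^2(Q_0)}\le C|\dot Y|_2$ on $H$.

For $t\ge s+\varepsilon$ we have $\int_{\mathbb T}V'(t,x)\,dx=\sigma\sqrt w\,B'_{s+\varepsilon}$. Since $H\in\mathcal F_T$, it follows that
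$$\tfrac12T_0\,\sigma^2\,w\,\varepsilon\,\mathbb P(A\cap H)\le E\big[1_H\|V'\|_{L^2(Q_0)}^2\big]\le C\|\dot Y\|_2^2.$$
Together with (5.3), this proves the lemma with $2\eta$ in place of $\eta$, which suffices. □

**Proof of Theorem 5.1.** Fix rationals $0\le t'<t''$ and $T_0>0$ with $t''+T_0\le T$. Let $H_0$ be the event that $\mathcal T$ meets $[t',t'')$ but not $[t'',t''+T_0)$.

Divide $[t',t'')$ into $2^n$ half-open intervals of length $\varepsilon$. Let $\mathcal N_n$ be the number of these which meet $\mathcal T$. Fix $0<\eta<1/6$ and put $k=\lceil\varepsilon^{-1/3+2\eta}\rceil$. Let $A_j$ be the event that the $j$-th interval is one of the first $k$ which meet $\mathcal T$. Each $A_j$ has the form required in Lemma 5.2, and $\sum_j\mathbb P(A_j)\le k$.

On $H_0\cap\{\mathcal N_n\le k\}$, consider the last interval which meets $\mathcal T$. The corresponding event $A_j$ occurs, and the interval is followed by a pause of length $T_0$. So, for large $n$, Lemma 5.2 gives
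$$\mathbb P(H_0\cap\{\mathcal N_n\le k\})\le C\varepsilon^{1/3-\eta}(k+T)\le C\varepsilon^\eta.$$
Apply the Borel–Cantelli lemma and let $\eta\downarrow0$ along a sequence. Almost surely on $H_0$, the set $\mathcal T\cap[t',t'')$ has lower box dimension at least $1/3$. This holds simultaneously for all rational choices of $t',t'',T_0$.

Now let $U$ be open and meet $\mathcal T$. Since $\xi$ has no mass at time $T$, the set $U$ contains a point of $\mathcal T\cap[0,T)$. Since $\mathcal T$ is closed and nowhere dense, there are rationals as above with $[t',t'')\subset U$ for which $H_0$ occurs. □

## 6 Application to optimal harvesting

We collect the consequences for the problem in the Introduction. Write $\overline{\dim}_B$ for upper box dimension and $\dim_P$ for packing dimension. Subsets of the time axis carry the Euclidean metric.

**Theorem 6.1 (Structure of the optimal harvest)** *Suppose that Assumption (A) holds, and let $\xi$ be the optimal control for (1.1)–(1.2). Then $\mathbb P(\xi\ne0)>0$, and almost surely the following hold.*

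*(a) The contact set $\{p=h\}$, and hence the support of $\xi$, has upper box dimension at most $3/2$ for the parabolic metric.*

*(b) The compact set $\{t:p(t,x)=h(t,x)\text{ for some }x\}$ has upper box dimension at most $3/4$. In particular, $\xi(dt\times\mathbb T)$ is singular with respect to Lebesgue measure.*

*(c) For almost every $x$, the set $\{t:p(t,x)=h(t,x)\}$ has upper box dimension at most $1/4$.*

*(d) If $\xi\ne0$, the set $\mathcal T$ of harvesting times is compact, perfect and nowhere dense, and*
$$\tfrac13\le\dim_P\mathcal T\le\overline{\dim}_B\mathcal T\le\tfrac34.$$

*Proof.* By Theorem 4.1, $\sum_n2^{-(3/2+\eta)n}N_n<\infty$ almost surely, for every $\eta>0$. This gives (a). The set in (b) is covered by $N_n$ intervals of length $4^{-n}$, which gives (b).

Let $N_n(x)$ be the number of boxes counted in $N_n$ whose spatial side contains $x$. Then $\int_{\mathbb T}N_n(x)\,dx=2^{-n}N_n$. So $\sum_n2^{-(1/2+\eta)n}N_n(x)<\infty$ for almost every $x$, which gives (c).

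By Theorem 5.1, $\mathcal T$ has no isolated points. Recall that $\dim_P\mathcal T$ is the infimum of $\sup_j\overline{\dim}_B\mathcal T_j$ over countable covers of $\mathcal T$ by closed sets $\mathcal T_j$ [F, Chapter 3]. If $\mathcal T\ne\emptyset$, Baire's theorem shows that one set of any such cover contains a nonempty relatively open part of $\mathcal T$. So (d) follows from Theorem 5.1 and (b).

Finally, suppose that $\xi=0$ almost surely. Then $Y$ is continuous. By (2.6) and (2.8), for fixed $x$,
$$\frac{R(t,x)}{T-t}\longrightarrow\varphi_y(T,x,Y(T,x))\quad\text{in }L^1(\Omega)\text{ as }t\uparrow T.$$
Since $R\ge0$ and $\varphi_{yy}\le-\kappa$, the variable $Y(T,x)$ is bounded above by a constant. But the uncontrolled solution map $Z\mapsto Y$ is a homeomorphism of $\{u\in C(\bar Q):u(0)=y_0\}$, and $Z$ has full support in this set. This is a contradiction. □

The optimal strategy can be described as follows.

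- There is an open set of times, of full Lebesgue measure, during which $p>h$ along the whole shore. At these times the entire fishery is closed.
- The whole catch is taken at the remaining times. If anything is caught, the set of harvesting times is uncountable and none of them is isolated.

**Example.** Take $b\equiv1$, $f=-y^2/2$, $h\equiv1$ and $y_0=0$. If $\sigma=0$, then (2.4) shows that the optimal state is $Y\equiv0$. The optimal control is then the steady harvest $\xi=dt\,dx$. For every $\sigma>0$, however small, the optimal harvest is carried by a set of times of dimension at most $3/4$.

**Remark.** The exponent $3/2$ is the one suggested by scaling: in a box of width $\rho$ the state fluctuates by $\rho^{1/2}$, and offsetting this takes a catch of order $\rho^{3/2}$. We have not determined the exact dimensions of $\mathcal C$ and $\mathcal T$. The proofs use one space dimension, additive white noise and a control which enters additively, and no sign constraint is imposed on $Y$. They do not cover the model with finite-dimensional multiplicative noise and proportional harvesting effort in [ØSZ].
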